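# Sign Restrictions in Place of Smoothness: Minimax Rates for Additive Models with Homogeneous Components

Claude

*Autonomous unpublished manuscript*

## Abstract

Economic models often fix the signs of cross derivatives, whereas nonparametric rates are usually derived from bounds on the size of derivatives. We show that for homogeneous functions the signs are enough. Consider homogeneous functions of $d\ge2$ positive variables, with bounded degree and level. Fix $k\le d$, and suppose that for each $r\le k$ all cross differences in $r$ distinct variables share one sign. On compact boxes in the open orthant, this class has sup-norm entropy of exact order $\delta^{-(d-1)/k}$, although its members may have kinks. With sub-Gaussian errors and any distribution of the regressors on such a box, a regression function in the class can be estimated with mean squared error $O(n^{-2k/(2k+d-1)})$. The rate is minimax under Gaussian errors and design densities bounded above and below, and it extends to additive models. Without homogeneity every estimator is polynomially slower. For Ricardian cost functions the rate is $n^{-2d/(3d-1)}$, which is faster than $n^{-2/3}$ for every fixed number of inputs.

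## 1 Introduction

How much accuracy can an econometrician gain from the restrictions that an economic model supplies? For homogeneity the familiar answer is one dimension. Tripathi and Kim (2003) estimate a twice differentiable homogeneous function of $d$ variables at the squared-error rate $n^{-4/(d+3)}$. Härdle, Kim and Tripathi (2001) obtain the same rate for a homogeneous component of an additive model. In both papers the rate rests on a smoothness assumption that the economic model does not provide, and it deteriorates quickly with $d$.

This paper shows that homogeneity can also do the work of smoothness. We combine it with qualitative restrictions of the following kind: all inputs are productive, all pairs of inputs are complements, each complementarity is strengthened by any third input, and so on up to order $k$. Derivatives that repeat a variable are left unrestricted. We prove that each order of sign restrictions is then worth exactly one derivative in the rate.

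The model is

$$Y_i=f(X_i)+\varepsilon_i,\qquad f(x)=f_1(x^1)+\dots+f_J(x^J),\tag{1.1}$$

where $x^b$ is a known subvector of $x$ with $d_b\ge2$ entries. The subvectors may overlap. Each $f_b$ is homogeneous, with bounded but possibly unknown degree, and obeys sign restrictions up to order $k_b\le d_b$. Under the conditions of Section 3 the minimax squared error is of order

$$n^{-2/(2+\tau)},\qquad \tau=\max_b\,(d_b-1)/k_b .\tag{1.2}$$

As an example, suppose that output requires a range of tasks and that each task is assigned to the cheapest of $d$ factors. The unit cost function then satisfies the restrictions with $k=d$, whatever the distribution of factor requirements. Shape-constrained least squares, with no bandwidth, estimates it as accurately as if it had $d$ bounded derivatives.

The lowest orders are classical. For $k=1$ the functions are Lipschitz in $d-1$ ratios, and the entropy follows from Kolmogorov and Tikhomirov (1959). For $k=2$ and degree one they are concave or convex, by a theorem going back to Choquet (see Marinacci and Montrucchio, 2008). The entropy bound is then that of Bronshtein (1976), and the rate is the one Guntuboyina (2012) found for support functions. To our knowledge the result is new for $3\le k\le d$.

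Without homogeneity, the closest work treats the two extreme orders. Han, Wang, Chatterjee and Samworth (2019) obtain $n^{-1/d}$ for monotone functions. Fang, Guntuboyina and Sen (2021) obtain $n^{-2/3}$ on lattice designs when cross differences of all orders are nonnegative. Both rates hold up to logarithms.

The signs bound the integrals of the $k$th cross derivatives. When $k<d-1$, such integral bounds alone give no control in the sup norm, because derivatives can concentrate on small sets. Our main step shows that the cross derivatives of a homogeneous function cannot all concentrate strongly in the same places. We combine a divergence identity with an optimal transport map. This use of transport is borrowed from Serre (2018), whose inequality for divergence-free tensors corresponds to $k=d-1$. The identity was suggested by the positive supercurrents of Lagerberg (2012), and we localize it in the manner of Chern, Levine and Nirenberg (1969). The final dyadic discretization is standard; see Dũng, Temlyakov and Ullrich (2018).

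Section 2 defines the restrictions and the estimators. Section 3 states the main results, and Section 4 applies them to familiar technologies. The proofs are collected in the Appendix.

## 2 Estimation

### 2.1 Sign Restrictions and the Numeraire

Let $d\ge2$, $1\le k\le d$, $[d]=\{1,\dots,d\}$ and $m=d-1$. For $S\subset[d]$ write $\partial_S=\prod_{j\in S}\partial_j$. Let $\Delta_j^hf(x)=f(x+he_j)-f(x)$.

Call $f:(0,\infty)^d\to\mathbb R$ **$k$-signed** if there are signs $s_1,\dots,s_k\in\{-1,1\}$ such that

$$s_{|S|}\Big(\prod_{j\in S}\Delta_j^{h_j}\Big)f\ge0\qquad\text{for }1\le|S|\le k\text{ and all }h_j>0.\tag{2.1}$$

For smooth $f$ this says $s_{|S|}\partial_Sf\ge0$. The condition is unchanged by increasing transformations of the separate variables.

Fix $A\ge1$. Let $\mathcal H(d,k)$ consist of the $k$-signed functions that satisfy $|f(\mathbf 1)|\le A$ and are homogeneous of some degree $\alpha\in[-A,A]$.

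Let $\mathcal X\subset[e^{-R},e^R]^d$ be a compact box with nonempty interior. Put $t=R^{-1}\log x$ and $F(t)=f(x)$. Write $\bar t$ for the mean of the entries of $t$, and $\bar x=e^{R\bar t}$ for the geometric mean of $x$. By homogeneity, $\bar x^{-\alpha}F(t)$ is unchanged when a multiple of $\mathbf 1$ is added to $t$. We call such functions of $t$ **invariant**.

An invariant function can be written in terms of the $m$ log ratios $u=(t_j-t_i)_{j\ne i}$, for any numeraire $i$. Earlier work fixes one numeraire. We shall use a different one for different frequencies.

### 2.2 Least Squares Procedures

Let $\mathcal F$ be the class of sums (1.1) with $f_b\in\mathcal H(d_b,k_b)$, restricted to a box $\mathcal X$ for the full regressor vector. We use three estimators.

The **constrained estimator** $\hat f$ minimizes the residual sum of squares over $\mathcal F$.

The **net estimator** $\tilde f$ minimizes it over a smallest subset of $\mathcal F$ that approximates every member within $n^{-1/(2+\tau)}$ in the sup norm. It is a theoretical device that covers all cases.

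The **series estimator** $\check f$ is defined for one component of known degree $\alpha$. For $l\in\{0,1,\dots\}^d$ put

$$\lambda(l)=\max_jl_j,\qquad a(l)=\sum_j(\lambda(l)-l_j),\qquad N_l=2^{m\lambda(l)-a(l)}.\tag{2.2}$$

Let $2^{\lambda_n}=n^{1/(2k+m)}$ and

$$\mathcal L=\Big\{l:\ \lambda(l)\le\lambda_n+\frac{2k-1}{2km}\,a(l)\Big\}.$$

Take all $\xi\in\mathbb Z^d$ such that $\sum_j\xi_j=0$ and, for some $l\in\mathcal L$, $|\xi_j|\le2^{l_j}$ for every $j$. Then $\check f$ is the ordinary least squares fit on the functions $\bar x^\alpha\cos(\xi\cdot t)$ and $\bar x^\alpha\sin(\xi\cdot t)$. This is a variant of the Fourier form of Gallant (1982), with a particular choice of frequencies.

## 3 Asymptotic Theory

We refer to the following conditions. Only the first two are needed for the main upper bound.

**A1.** The pairs $(X_i,Y_i)$ are i.i.d. and $X_i$ has a distribution $P$ on $\mathcal X$. For all real $s$, $E(e^{s\varepsilon_i}\mid X_i)\le e^{\sigma^2s^2/2}$.

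**A2.** $f\in\mathcal F$.

**A3.** $P$ has a density bounded above and away from zero on $\mathcal X$.

**A4.** The errors are $N(0,\sigma^2)$ with $\sigma>0$, and are independent of the regressors.

Constants $c,C>0$ may depend on the dimensions, $J$, $A$, $\mathcal X$ and $\sigma$, and on the density bounds when A3 is assumed. We write $\|\cdot\|_P$ and $\|\cdot\|_n$ for the population and sample $L^2$ norms. The sup-norm covering number of a class $\mathcal G$ on $\mathcal X$ is $\mathcal N(\delta,\mathcal G)$.

**Theorem 1.** *For every $d\ge2$ and $1\le k\le d$,*

$$c\,\delta^{-(d-1)/k}\le\log\mathcal N\big(\delta,\mathcal H(d,k)\big)\le C\,\delta^{-(d-1)/k}.$$

*The upper bound holds for $0<\delta\le1$. The lower bound holds for small $\delta$, even among functions of degree one with all signs positive.*

This is the entropy of functions of $d-1$ variables with $k$ bounded derivatives. Yet $\min_jx_j$ belongs to $\mathcal H(d,k)$ for every $k$. Because the bound is in the sup norm, the rates that follow need no assumption on the distribution of the regressors within $\mathcal X$.

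**Theorem 2.** *Assume A1–A2, and let $\tau$ be as in (1.2).*

*(i) $E\|\tilde f-f\|_P^2\le Cn^{-2/(2+\tau)}$, uniformly in $f$ and $P$.*

*(ii) If $\tau<2$, the constrained estimator $\hat f$ satisfies the same bound.*

*(iii) Under A3–A4 as well, every estimator $f_n$ satisfies $\sup_{f\in\mathcal F}E\|f_n-f\|_P^2\ge cn^{-2/(2+\tau)}$. This remains true if all degrees are known to be one and all signs are known to be positive.*

Parts (i) and (ii) also hold when known degrees or signs are imposed on the estimators. For a single component the rate is $n^{-2k/(2k+d-1)}$, and part (ii) applies when $2k>d-1$. In the remaining cases a linear regression attains this rate in sample.

**Theorem 3.** *Assume A1–A3, with one component of known degree and $2k\le d+1$. Then $E\|\check f-f\|_n^2\le Cn^{-2k/(2k+d-1)}$.*

To isolate the contribution of homogeneity, let $\mathcal M(d,k)$ be the class of all functions on $\mathcal X$ that are bounded by one and satisfy (2.1) there with positive signs. Here $d=1$ is allowed.

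**Theorem 4.** *Under A1, A3 and A4, every estimator $f_n$ satisfies*

$$\sup_{f\in\mathcal M(d,k)}E\|f_n-f\|_P^2\ge c\,n^{-2k/(2k+d^*)},\qquad d^*=d-1+\max\Big\{1,\frac{d-1}{2k-1}\Big\}.$$

Homogeneity is thus worth at least $\max\{1,(d-1)/(2k-1)\}$ dimensions. For fixed $k$ the gain grows with the number of inputs.

Theorem 4 also shows that the usual numeraire reduction does not explain Theorem 2. Setting $x_d=1$ and keeping only the sign restrictions among the other variables leads to the class $\mathcal M(d-1,\min\{k,d-1\})$. Its rate is polynomially slower than ours when $k=d$ or $d>2k+1$.

## 4 Application

### 4.1 Setup

Condition (2.1) is a substantive restriction on a technology, but many standard models satisfy it. For a CES function $f=(\sum_jw_jx_j^\rho)^{1/\rho}$ with positive weights,

$$\partial_Sf=f^{1-|S|\rho}\prod_{r=1}^{|S|-1}(1-r\rho)\prod_{j\in S}w_jx_j^{\rho-1}.\tag{4.1}$$

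The sign depends only on $|S|$, so every CES function is $d$-signed. So are Cobb–Douglas functions with nonnegative exponents and generalized Leontief functions with nonnegative coefficients. For a given degree and given signs, the restrictions survive aggregation. For example, every finite-valued mixture of CES functions with $\rho\le1/2$ is 3-signed.

A **Ricardian cost function** has the form

$$f(x)=\int\min_j(w_jx_j)\,\nu(dw).\tag{4.2}$$

Here $x$ is the vector of factor prices, $w_j>0$ is the amount of factor $j$ that would complete a task, and $\nu$ is any measure for which $f(\mathbf 1)\le A$. Since

$$\min_j(w_jx_j)=\int_0^\infty\prod_j1\{w_jx_j>s\}\,ds,$$

$f$ is $d$-signed with positive signs.

Replacing the minimum by a maximum gives alternating signs, as in the generating functions of McFadden (1978). Let $\mathcal T_d$ be the class of functions $E\max_j(W_jx_j)$ with $W_j\ge0$ and $EW_j=1$. These are the stable tail dependence functions of extreme value theory.

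### 4.2 Results

**Corollary 5.** *Under A1, least squares over the members of $\mathcal H(d,d)$ with degree one and positive signs estimates every cost function (4.2) with mean squared error at most $Cn^{-2d/(3d-1)}$. Under A3–A4 this is the minimax rate over such cost functions.*

For tail dependence functions the entropy bound extends to the boundary of the orthant.

**Corollary 6.** *For $d\ge2$, the sup-norm entropy of $\mathcal T_d$ on $[0,1]^d$ is of exact order $\delta^{-(d-1)/d}$.*

The table gives the exponent of $1/n$ in the mean squared error for five inputs. Homogeneity with two bounded derivatives gives $1/2$.

| Order $k$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Signs and homogeneity (exact) | 1/3 | 1/2 | 3/5 | 2/3 | 5/7 |
| Signs only (at most) | 1/5 | 3/7 | 6/11 | 8/13 | 2/3 |

## 5 Conclusion

For homogeneous functions of bounded degree and level, common signs of cross differences up to order $k\le d$ give the same entropy and minimax rate on compact boxes as $k$ bounded derivatives. When all orders are signed, the exponent of the squared error stays above $2/3$ however many inputs there are. The constants do depend on the number of inputs.

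Our results concern the mean squared error of the whole regression function. We have not addressed pointwise inference or oracle rates for individual components. We also do not know whether the constrained estimator is optimal when $\tau\ge2$.

## Appendix

We begin with a reduction. Let $f\in\mathcal H(d,k)$. Since $F$ is monotone in the same direction in every variable, $F(t+h)$ lies between the two numbers

$$F(t\pm|h|_\infty\mathbf 1)=e^{\pm\alpha R|h|_\infty}F(t).$$

Hence $F$ is bounded and Lipschitz on each cube, uniformly over the class. The defining conditions pass to limits, so $\mathcal F$ is compact and $\hat f$ exists.

Convolution in $t$ with a smooth, nonnegative, compactly supported kernel preserves homogeneity and the signs. It also approximates $F$ locally uniformly. After doubling $A$, it therefore suffices to prove our approximation bounds for smooth $F$.

In Lemmas 1 and 2, $\varphi$ is a smooth, convex, invariant function on $\mathbb R^d$ and $H=\nabla^2\varphi$. Thus $H$ is positive semidefinite and $H\mathbf 1=0$. We write $H_U$ for a principal submatrix, with $\det H_\emptyset=1$.

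**Lemma 1.** (A Divergence Identity) *Let $2\le r\le d$. For $T\subset[d-1]$ with $|T|=r-1$, put $W=[d]\setminus T$. Define a vector field by $V^T_j=(\operatorname{adj}H_W)_{jd}$ for $j\in W$ and $V_j^T=0$ for $j\in T$. Then*

$$\sum_{|S|=r}\partial_SF\,\det H_{S^c}=\sum_T\operatorname{div}\big(\partial_TF\;V^T\big).\tag{A.1}$$

*Proof.* The rows of the cofactor matrix of a Jacobian are divergence-free (Piola's identity). Applied to $t_W\mapsto\nabla_W\varphi$, this gives $\operatorname{div}V^T=0$. The right side of (A.1) is therefore

$$\sum_T\sum_{j\notin T}V^T_j\,\partial_{T\cup\{j\}}F.$$

We compute the coefficient of $\partial_SF$, writing $U=S^c$.

If $d\in S$, only $T=S\setminus\{d\}$ contributes, and $V_d^T=\det H_U$.

If $d\in U$, the contributing sets are $T=S\setminus\{j\}$ for $j\in S$. Let $b_j=(H_{ij})_{i\in U}$. The formula for the adjugate of a bordered matrix gives

$$(\operatorname{adj}H_{U\cup\{j\}})_{jd}=-\big((\operatorname{adj}H_U)\,b_j\big)_d .$$

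Since $H\mathbf 1=0$, we have $\sum_{j\in S}b_j=-H_U\mathbf 1$. The coefficient is thus $\big((\operatorname{adj}H_U)H_U\mathbf 1\big)_d=\det H_U$. ∎

**Lemma 2.** (Weighted Bounds on Cross Derivatives) *Let $K$ be a cube and suppose $|\nabla\varphi(t)|\le M(1+|t|)$. For smooth $f\in\mathcal H(d,k)$ and disjoint $S,U\subset[d]$ with $|S|\le k$,*

$$\int_K|\partial_SF|\,\det H_U\,dt\le C(K,M).$$

*Proof.* Let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$. Put $\varphi^+=\varphi+|\Pi t|^2/2$, with Hessian $H^+=H+\Pi$. This function satisfies the hypotheses with $M+1$ in place of $M$. For a proper subset $W$ of $[d]$ we have $\Pi_W\succeq I/d$. Hence

$$\det H_W^+\ge\det(H_W+I/d)\ge d^{-d}\det H_U\qquad\text{for }U\subset W.\tag{A.2}$$

We use induction on $|S|$, for all $K$ and $M$ at once.

If $|S|\le1$, then $\partial_SF$ is bounded on $K$. Since $\det H=0$, we may assume $U\subset W$ with $|W|=d-1$. With the remaining variable fixed, the map $t_W\mapsto\nabla_W\varphi^+$ is injective, has Jacobian $\det H_W^+$, and is bounded on $K$. A change of variables and (A.2) give the claim.

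Now let $|S|=r\ge2$. By (A.2), after replacing $\varphi$ with $\varphi^+$, it is enough to treat $U=S^c$. Take a smooth, compactly supported $\zeta\ge0$ that equals one on $K$. All terms on the left of (A.1) have the same sign, so integration by parts gives

$$\sum_{|S|=r}\int\zeta\,|\partial_SF|\det H_{S^c}\le\sum_T\int|\partial_TF|\,|\nabla\zeta\cdot V^T|.$$

For $W=[d]\setminus T$ the matrix $\operatorname{adj}H_W$ is positive semidefinite, so its entries are bounded by its largest diagonal entry. That is,

$$|V_j^T|\le\max_{i\in W}\det H_{W\setminus\{i\}}.$$

The sets $T$ and $W\setminus\{i\}$ are disjoint and $|T|=r-1$. The induction hypothesis, on a cube containing the support of $\zeta$, bounds the right side. ∎

We next pass to a periodic function. Let $\chi_0$ be smooth, equal to one on $[-2,2]$ and supported in $[-3,3]$. Put

$$G(t)=e^{-\alpha R\bar t}F(t)\prod_{i<j}\chi_0(t_i-t_j),\qquad g(t)=\sum_{z\in\mathbb Z^m\times\{0\}}G(t+2\pi z).$$

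The summands have disjoint supports. The function $g$ is smooth, invariant, uniformly bounded and $2\pi$-periodic in every variable. On $\mathcal X$ we have $f(x)=\bar x^\alpha g(t)$. The Fourier coefficients $g^\wedge(\xi)$ vanish unless $\sum_j\xi_j=0$.

Let $\psi_0$ be smooth and even, equal to one on $[-\frac12,\frac12]$ and supported in $[-1,1]$. For $r\ge1$ put $\psi_r(s)=\psi_0(2^{-r}s)-\psi_0(2^{1-r}s)$. Then $g=\sum_lg_l$ uniformly, where

$$g_l(t)=\sum_\xi g^\wedge(\xi)\,e^{\mathrm i\xi\cdot t}\prod_{j=1}^d\psi_{l_j}(\xi_j).$$

For the block $g_l$, choose as numeraire an index $i$ with $l_i=\lambda(l)$. In the variables $u=(t_j-t_i)_{j\ne i}$, the block is a trigonometric polynomial of degree at most $2^{l_j}$ in $u_j$, and $N_l=\prod_{j\ne i}2^{l_j}$. Its $L^q$ norms are taken over $Q=[-\pi,\pi]^m$.

**Lemma 3.** (Size of the Blocks) *Let $q=m/(k-1)$, with $q=\infty$ if $k=1$. For every $l$,*

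$$\|g_l\|_q\le C\,2^{-\lambda(l)}N_l^{-1/q}.$$

*Proof.* Fix $S\ni i$ with $|S|=k$. Put $D_S=\prod_{j\in S}(1+\partial_j)$ and $l(S)=\sum_{j\in S}l_j$. Then

$$2^{l(S)}g_l=\kappa*D_Sg,\tag{A.3}$$

where $\kappa$ is a product of periodic kernels. Their multipliers are $2^{l_j}\psi_{l_j}(s)/(1+\mathrm is)$ for $j\in S$ and $\psi_{l_j}(s)$ for $j\notin S$. As a function of $2^{-l_j}s$, each multiplier is supported in $[-1,1]$ and is uniformly bounded in $C^2$. Hence $\|\kappa\|_1\le C$. If $k=1$, then $D_Sg$ is bounded and the lemma follows. Assume from now on that $k\ge2$.

Let $\varphi$ be smooth, convex and 1-Lipschitz on $\mathbb R^m$. As a function of $t$ it is convex and invariant. Since $i\notin S^c$, its Hessians in $t$ and in $u$ have the same submatrix indexed by $S^c$. Leibniz's rule gives $|D_SG|\le C\sum_{S'\subset S}|\partial_{S'}F|$ on $[-4,4]^d$. Lemma 2 therefore yields

$$\int_{[-3,3]^m}|D_SG|\,\det(\nabla^2\varphi)_{S^c}\,du\le C.$$

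Indeed, by invariance this integral equals the integral in $t$ over $\{0\le t_i\le1,\ u\in[-3,3]^m\}$.

The same bound holds for every translate of $\varphi$. Each translate of $Q$ meets boundedly many of the copies of $G$ that make up $g$. Thus the integral over $Q$ of any translate of $|D_Sg|$ against $\det(\nabla^2\varphi)_{S^c}$ is at most $C$. By (A.3),

$$2^{l(S)}\int_Q|g_l|\,\det(\nabla^2\varphi)_{S^c}\,du\le C.\tag{A.4}$$

Let $B$ be the $m\times m$ matrix with entries $2^{-(l_j+l_{j'})/2}\,\partial^2\varphi/\partial u_j\partial u_{j'}$. The sum of its principal minors of order $d-k$ is an elementary symmetric function of its nonnegative eigenvalues. It is at least the product of the $d-k$ largest, and so at least $(\det B)^{(d-k)/m}$. Since $(d-k)/m=1-1/q$ and $\det B=N_l^{-1}\det\nabla_u^2\varphi$,

$$\sum_{S\ni i,\ |S|=k}2^{l(S)}\det(\nabla^2\varphi)_{S^c}=2^{\lambda(l)}N_l\sum_{|U|=d-k}\det B_U\ \ge\ 2^{\lambda(l)}N_l^{1/q}\,(\det\nabla_u^2\varphi)^{1-1/q}.$$

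Summing (A.4) over $S$ gives

$$\int_Q|g_l|\,(\det\nabla_u^2\varphi)^{1-1/q}\,du\le C\,2^{-\lambda(l)}N_l^{-1/q}.\tag{A.5}$$

For $k=d$ the weight is one and the proof is complete.

For $k<d$, fix an open ball $\Omega\supset Q$. We use the following result of Brenier (1991) and Caffarelli (1992). If $\varrho$ is smooth and positive on $\overline\Omega$, and its integral equals the volume of the unit ball, then there is a convex $\varphi\in C^\infty(\Omega)$ with $|\nabla\varphi|\le1$ and $\det\nabla^2\varphi=\varrho$.

Extend this $\varphi$ to $\mathbb R^m$ as the supremum of its tangent planes, and mollify it. The Hessians converge uniformly on $Q$, so (A.5) holds with $\varrho$ in place of the determinant.

We may assume $g_l\ne0$. Take $\varrho$ proportional to $(g_l^2+h)^{q/2}$ and let $h\downarrow0$. The left side of (A.5) tends to

$$c\int_Q|g_l|^q\Big/\Big(\int_\Omega|g_l|^q\Big)^{1-1/q}.$$

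By periodicity this is at least $c\|g_l\|_q$. ∎

**Proof of Theorem 1.** *Upper bound.* For $k=1$, the functions $g$ are uniformly bounded and Lipschitz in $m$ variables. Their entropy is at most $C\delta^{-m}$ (Kolmogorov and Tikhomirov, 1959). Now let $k\ge2$, so that $1\le q<\infty$.

Sample $g_l$ on the product grid with $8\cdot2^{l_j}$ equally spaced points in $u_j$. Call the resulting vector $v_l$; it has $8^mN_l$ entries. The sampling inequalities for trigonometric polynomials (Zygmund, 1959, Chapter X), applied in each variable, give

$$\|g_l\|_\infty\le2^m|v_l|_\infty,\qquad |v_l|_q\le CN_l^{1/q}\|g_l\|_q\le C2^{-\lambda(l)}.\tag{A.6}$$

The last step is Lemma 3. The first inequality also applies to the difference of two blocks with the same index.

Define $\lambda_*$ by $2^{-k\lambda_*}=\delta$, and write $y=\lambda(l)-\lambda_*$ and $a=a(l)$. For a small $\gamma>0$, chosen below, put

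$$\delta_l=\delta\,2^{-\gamma(|y|+a)}.$$

At most $d(a+1)^m$ indices $l$ share given values of $\lambda$ and $a$. Hence $\sum_l\delta_l\le C\delta$.

Round the entries of $v_l/\delta_l$ toward zero, obtaining an integer vector $z_l$. By (A.6), two functions $g$ with the same $z_l$ for all $l$ differ by at most $C\delta$. It remains to count the possible sequences $(z_l)$.

Since $z_l$ has integer entries and $(k-1)q=m$,

$$|z_l|_1\le|z_l|_q^q\le K_l:=C\,2^{m\lambda_*}\,2^{-qy+q\gamma(|y|+a)}.$$

Also $N_l=2^{m\lambda_*}2^{my-a}$.

For integers $N,K\ge1$, the number of $z\in\mathbb Z^N$ with $|z|_1\le K$ is at most $2^{\min(N,K)}\binom{N+K}{K}$. Its logarithm is at most

$$\min(N,K)\,\log\frac{4e\max(N,K)}{\min(N,K)}\le C_\theta N^{1-\theta}K^\theta$$

for any fixed $\theta\in(0,1)$. If $K_l<1$, only the zero vector occurs. The logarithm of the number of possible $z_l$ is therefore at most

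$$C_\theta\,2^{m\lambda_*}\,2^{((1-\theta)m-\theta q)\,y-(1-\theta)a+\theta q\gamma(|y|+a)}.$$

For $y>0$ use a fixed $\theta>m/(m+q)$, and for $y\le0$ use a fixed $\theta<m/(m+q)$. If $\gamma$ is small enough, the bound is at most $C2^{m\lambda_*}2^{-c(|y|+a)}$ in both cases. Its sum over $l$ is at most $C2^{m\lambda_*}=C\delta^{-m/k}$.

Finally, for every $k$, recording $\alpha$ to accuracy $\delta$ adds at most $C\log(2/\delta)$. Since $f=\bar x^\alpha g$ on $\mathcal X$, the upper bound follows on rescaling $\delta$.

*Lower bound.* Let $u=(t_j-t_d)_{j<d}$, and let $\Psi\ne0$ be smooth and supported in $(0,1)^m$. Inside the $u$-image of a closed ball in the interior of $\mathcal X$, choose of order $h^{-m}$ disjoint cubes $z+(0,h)^m$. For $\omega_z\in\{0,1\}$ put

$$f_\omega(x)=\frac{\bar x}{2}\Big\{1+c_0h^k\sum_z\omega_z\Psi\Big(\frac{u-z}{h}\Big)\Big\}.\tag{A.7}$$

In the variables $t$ we have $\partial_S\bar x=(R/d)^{|S|}\bar x$. The derivatives of the perturbation up to order $k$ are at most $Cc_0\bar x$. For small $c_0$, every $f_\omega$ is thus in $\mathcal H(d,k)$, with degree one and positive signs. There are at least $2^{ch^{-m}}$ such functions, and they are $ch^k$ apart in the sup norm. ∎

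**Proof of Theorem 2.** Put $\delta=n^{-1/(2+\tau)}$. By Theorem 1, applied to each component, the net has $N$ elements with $\log N\le C\delta^{-\tau}=Cn\delta^2$.

We first compare the two norms. If $|v|\le M$, the inequality $e^{-s}\le1-s/2$ on $[0,1]$ gives

$$E\exp\Big\{\frac{n}{2M^2}\big(\|v\|_P^2-2\|v\|_n^2\big)\Big\}\le1.$$

Apply this to the differences between $f$ and the elements of the net. The expected maximum of $\|v\|_P^2-2\|v\|_n^2$ over these differences is at most $2M^2n^{-1}\log N$. Passing to the nearest element of the net, we find that any estimator $f_n$ with values in $\mathcal F$ satisfies

$$E\|f_n-f\|_P^2\le CE\|f_n-f\|_n^2+C\delta^2.\tag{A.8}$$

(i) Let $f^*$ be an element of the net within $\delta$ of $f$, and put $\tilde v=\tilde f-f^*$. Comparing residual sums of squares gives $\|\tilde v\|_n^2\le4\delta^2+4\langle\varepsilon,\tilde v\rangle_n$. Hence

$$\|\tilde v\|_n^2\le8\delta^2+\max_v\big\{8\langle\varepsilon,v\rangle_n-\|v\|_n^2\big\},$$

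where $v+f^*$ ranges over the net. By A1, each expression $Z$ in braces satisfies $E\exp\{nZ/(32\sigma^2)\}\le1$. The expected maximum is thus at most $32\sigma^2n^{-1}\log N\le C\delta^2$. Now apply (A.8).

(ii) If $\tau<2$, the entropy integral of $\mathcal F$ up to radius $s$ is at most $Cs^{1-\tau/2}$, for every design. For fixed designs and independent sub-Gaussian errors, Theorem 9.1 of van de Geer (2000) then gives

$$\Pr(\|\hat f-f\|_n>s)\le Ce^{-cns^2}\qquad\text{whenever }\sqrt n\,s^2\ge Cs^{1-\tau/2}.$$

The condition holds for $s\ge C\delta$. Apply this conditionally on the design, integrate over $s$, and use (A.8).

(iii) We use Assouad's lemma (Tsybakov, 2009, Section 2.7) in the following form. Suppose a class contains a base function plus every subset sum of $L$ bumps with disjoint supports, each of squared $L^2(P)$ norm of order $1/n$. Then under A4 its minimax risk is at least $cL/n$.

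Use (A.7) for a component attaining the maximum in (1.2), and set the other components to zero. By A3 each bump has squared norm of order $h^{2k+m}$. Taking $h$ of order $n^{-1/(2k+m)}$ gives the lower bound $ch^{-m}/n$, which is of order $n^{-2/(2+\tau)}$. ∎

**Proof of Theorem 3.** The number of regressors is at most

$$C\sum_{l\in\mathcal L}N_l\le C2^{m\lambda_n}\sum_{a\ge0}(a+1)^m2^{-a/(2k)}\le C2^{m\lambda_n}.$$

The condition $2k\le d+1$ means $q\ge2$. Lemma 3 then gives $\|g_l\|_2\le C2^{-k\lambda(l)+(k-1)a(l)/m}$. Therefore

$$\sum_{l\notin\mathcal L}\|g_l\|_2\le C2^{-k\lambda_n}\sum_{a\ge0}(a+1)^m2^{-a/(2m)}\le C2^{-k\lambda_n}.$$

By A3, $f$ is within $C2^{-k\lambda_n}$ of the span of the regressors in $L^2(P)$. The bias–variance decomposition for a linear projection gives

$$E\|\check f-f\|_n^2\le C\big(2^{-2k\lambda_n}+2^{m\lambda_n}/n\big)\le Cn^{-2k/(2k+m)}.\qquad∎$$

**Proof of Theorem 4.** We apply Assouad's lemma twice, now with smooth bumps on cubes of side $h$ in $\mathbb R^d$.

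First take a small multiple of $\exp(\sum_jx_j)$ as the base. Add of order $h^{-d}$ bumps of height $c_0h^k$. For small $c_0$ the signs are preserved. With $nh^{2k+d}$ of order one, the lower bound is $cn^{-2k/(2k+d)}$.

Second, let $\Phi$ be the $k$-fold integral from $-\infty$ of the normal density, and let $x^0$ be the center of $\mathcal X$. Take the base

$$c_1h^{k-1}\,\Phi\Big(h^{-1}\sum_j(x_j-x_j^0)\Big).$$

Since $\Phi(s)\le C(1+|s|)^{k-1}$, the base is bounded by $1/2$ for small $c_1$. Its cross derivatives of order $r\le k$ are positive. They are at least $ch^{k-1-r}$ on every cube of side $h$ that meets the hyperplane $\sum_j(x_j-x_j^0)=0$.

We can therefore add bumps of height $c_0h^{k-1}$ on of order $h^{-(d-1)}$ disjoint cubes of this kind. With $nh^{2k-2+d}$ of order one, the lower bound is $cn^{-(2k-1)/(2k+d-2)}$. The larger of the two bounds is the one stated. ∎

**Proof of Corollary 5.** Here $\tau=(d-1)/d<2$, so Theorem 2(ii) gives the upper bound.

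For the lower bound it suffices to show that the functions (A.7) with $k=d$ have the form (4.2). Each has a nonnegative derivative $\partial_{[d]}f_\omega$ and vanishes on the boundary of the orthant. Thus $f_\omega(x)=\mu((0,x])$, where $\mu$ has density $\partial_{[d]}f_\omega$.

This density is homogeneous of degree $1-d$. In polar coordinates $sv$, with $s>0$ and $v$ in the open simplex, we therefore have $\mu=ds\,\nu'(dv)$ for some measure $\nu'$. Hence $f_\omega(x)=\int\min_j(x_j/v_j)\,\nu'(dv)$. ∎

**Proof of Corollary 6.** By inclusion–exclusion, a member of $\mathcal T_d$ is a signed sum of the functions $f_S(x)=E\min_{j\in S}(W_jx_j)$. Those with $|S|=1$ are fixed.

For $|S|\ge2$, split $(0,1]^S$ into the boxes $\prod_j[2^{-z_j-1},2^{-z_j}]$, with integers $z_j\ge0$. We have $0\le f_S\le\min_{j\in S}x_j$. After rescaling the variables, the restriction of $f_S$ to such a box is therefore $2^{-\max z}$ times a member of $\mathcal H(|S|,|S|)$ on $[\frac12,1]^S$.

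If $2^{-\max z}\le\delta$, approximate it by zero. Otherwise Theorem 1 bounds its entropy by $C(2^{-\max z}/\delta)^{(d-1)/d}$. Summing over $z$ and $S$ gives $C\delta^{-(d-1)/d}$.

For the lower bound we use the characterization of Ressel (2013). A function on $[0,\infty)^d$ belongs to $\mathcal T_d$ if it is homogeneous of degree one, equals one at the unit vectors, and has cross differences of sign $(-1)^{|S|-1}$ for all nonempty $S$.

By (4.1) with $\rho=2$, the Euclidean norm has these signs strictly in the open orthant. Adding the bumps of (A.7), with $k=d$ and $c_0$ small, preserves all three properties. This gives $2^{ch^{-(d-1)}}$ members of $\mathcal T_d$ that are $ch^d$ apart. ∎
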